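# Bounded Unbalanced Velocities: A Short Proof of Finite-Batch Stability under Marginal Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step generators trained along a Wasserstein gradient flow regress onto a velocity estimated from minibatches. Jeon et al. (2026) proved a criterion under which this estimate is more accurate for unbalanced than for balanced entropic transport. Their proof develops a linear-response theory for the Sinkhorn scalings and treats batches with small counts separately. We give a shorter proof from the primal optimality equation. Applying $\log u\le u-1$ to that equation bounds the unbalanced velocity in mean square, whatever the weights and locations of the atoms. The error of a batch is therefore a bounded scalar function of its empirical weights, and one Taylor expansion covers every batch. This proves the comparison theorem under its original assumptions and improves the remainder in the error expansion from $O(B^{-3/2})$ to $O(B^{-2})$. The same bound shortens the separated-mode analysis, removes its matching assumption, and extends its conclusion to every batch size.

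## 1 Introduction

W-Flow (Han et al., 2026) trains a one-step generator to follow the velocity field of the Sinkhorn divergence (Feydy et al., 2019). UW-Flow (Jeon et al., 2026) uses the unbalanced version of this divergence (Séjourné et al., 2019), in which a penalty of strength $\tau$ replaces the marginal constraints. Both methods compute their fields from batches of $B$ samples, so both incur a sampling error.

The main theorem of Jeon et al. compares the two errors. The balanced mean-square error is at least $L_\infty^2/B$, and on fixed finite supports the unbalanced one is $A_\tau/B+O(B^{-3/2})$. Hence the unbalanced error is eventually smaller whenever $A_\tau<L_\infty^2$. Nearly all the work lies in the unbalanced expansion, which has to account for batches that underrepresent some atoms or miss them entirely.

We prove the theorem, together with both error estimates, by a more direct route. The key observation is that every unbalanced transport field has mean square at most $2\tau+\varepsilon/2$ *under its own source measure*, where $\varepsilon$ is the entropic coefficient. The batch error is measured in exactly this norm, so degenerate batches need no special treatment. It remains to apply the implicit function theorem and expand one scalar function. The proof assumes no result from transport theory.

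We then revisit separated modes. The mean-square bound yields an explicit $O(1/B)$ error estimate whose constant does not involve the positions of the atoms. The separated-mode corollary of Jeon et al. follows without estimating how much mass moves between modes.

## 2 Related Work

**Transport velocities for one-step generation.** He et al. (2026) and Han et al. (2026) train generators with balanced Sinkhorn velocities. Shen et al. (2026) relax one marginal of each directed problem, and Jeon et al. (2026) relax both. The latter is the closest work and contains the only earlier proof of the comparison that we know. We keep its proof of the balanced lower bound, its plan of expanding in the empirical weights, and its final comparison of coefficients. Our contribution is to the unbalanced analysis in its Appendix C.

**Statistical analysis of transport plans.** Klatt et al. (2020) obtain limit laws for balanced regularized plans by applying the implicit function theorem to the optimality conditions. Our smoothness step is their idea, made easier by the absence of constraints. Andrade et al. (2026) prove high-probability bounds for unbalanced plans on compact spaces through strong convexity of a dual problem. Their setting is more general, but their constants depend on the cost and diameter, and such bounds do not identify $A_\tau$.

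**Elementary tools.** Expanding a bounded, locally smooth function of sample frequencies is the classical argument for Bernstein polynomials (Voronovskaya, 1932). Pham et al. (2020, Lemma 4) relate the value and mass of an unbalanced plan by testing optimality against the plan itself. We instead test against the plan multiplied by its source mass ratio, and we are not aware of an earlier statement of the resulting velocity bound. For the separated-mode extension only, we also use the standard contraction argument for unbalanced Sinkhorn equations (Chizat et al., 2018; Séjourné et al., 2019), written out in full.

## 3 Preliminaries

We define the two velocity fields (Sec. 3.1) and then their finite-batch errors (Sec. 3.2). The definitions are those of Jeon et al. (2026). Throughout, $\varepsilon>0$ and $0<\tau<\infty$ are fixed, $c(x,y)=\frac12\|x-y\|^2$, and norms without a subscript are Euclidean.

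### 3.1 Balanced and Unbalanced Velocity Fields

Let $q,p$ be probability measures on $\mathbb R^d$ with finite second moments. The balanced plan minimizes $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|q\otimes p)$ over couplings of $q$ and $p$. Write $T_{q,p}(x)$ for the conditional mean of $y$ given $x$ under this plan. The balanced velocity is $V_{q,p}=T_{q,p}-T_{q,q}$.

For the unbalanced field, take probability vectors $\alpha,\beta$ on finitely many atoms $(x_i),(y_j)$, and put $C_{ij}=c(x_i,y_j)$. The unbalanced optimal transport (UOT) plan minimizes

$$
\Phi(\pi)=\sum_{i,j}C_{ij}\pi_{ij}+\tau\,\mathrm{KL}(\pi\mathbf 1\|\alpha)+\tau\,\mathrm{KL}(\pi^\top\mathbf 1\|\beta)+\varepsilon\,\mathrm{KL}(\pi\|\alpha\otimes\beta)
\tag{1}
$$

over all $\pi\ge0$, where $\mathrm{KL}(u\|v)=\sum_k\bigl(u_k\log(u_k/v_k)-u_k+v_k\bigr)$. At each atom with $\alpha_i>0$, the mass-weighted displacement is

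$$
U_i(\alpha,\beta)=\frac1{\alpha_i}\sum_j\pi_{ij}(y_j-x_i).
\tag{2}
$$

We also write this field as $U_{q,p}$ when $\alpha,\beta$ are the weights of $q,p$. The unbalanced velocity is $V^\tau_{q,p}=U_{q,p}-U_{q,q}$. We use the weighted norm $\|z\|_\alpha^2=\sum_{i:\alpha_i>0}\alpha_i\|z_i\|^2$.

### 3.2 Finite-Batch Errors

Let $X_k\sim q$, $Y_k\sim p$ and $X'_k\sim q$, for $1\le k\le B$, be mutually independent, with empirical measures $\widehat q_B,\widehat p_B,\widehat q'_B$. The minibatch fields are

$$
\widehat V_B=T_{\widehat q_B,\widehat p_B}-T_{\widehat q_B,\widehat q'_B},
\qquad
\widehat V^\tau_B=U_{\widehat q_B,\widehat p_B}-U_{\widehat q_B,\widehat q'_B},
$$

and their errors are

$$
\mathcal E_\infty(B)=\mathbb E\,\frac1B\sum_{k=1}^B\bigl\|\widehat V_B(X_k)-V_{q,p}(X_k)\bigr\|^2,
\qquad
\mathcal E_\tau(B)=\mathbb E\,\frac1B\sum_{k=1}^B\bigl\|\widehat V^\tau_B(X_k)-V^\tau_{q,p}(X_k)\bigr\|^2 .
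$$

As in the original theorem, statements about $\mathcal E_\tau$ assume fixed finite supports:

$$
q=\sum_i a_i\delta_{x_i},\qquad p=\sum_j b_j\delta_{y_j},\qquad a_i,b_j\ge m_0>0 .
\tag{3}
$$

## 4 Finite-Batch Stability

We recall the balanced lower bound (Sec. 4.1) and state the two properties of the UOT field that we need (Sec. 4.2). These give the comparison theorem (Sec. 4.3), after which we turn to separated modes (Sec. 4.4). Appendices A and B contain everything the theorem relies on.

### 4.1 Velocity Error under Exact Marginals

A balanced plan preserves the mean of its target, so the balanced field inherits the noise of the sample means.

**Proposition 1 (Balanced lower bound; Jeon et al., 2026).** *For every $B\ge1$,*

$$
\mathcal E_\infty(B)\ge\frac{L_\infty^2}{B},
\qquad
L_\infty^2:=\operatorname{Tr}\bigl[\operatorname{Cov}_p(Y)+\operatorname{Cov}_q(X)+\operatorname{Cov}_q(V_{q,p}(X))\bigr].
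$$

Appendix A gives the proof.

### 4.2 Boundedness and Smoothness of the Unbalanced Field

An unbalanced plan discards mass that is too expensive to move, so its velocity cannot be large on average. Define

$$
D_i(\alpha,\beta)=\frac1{\alpha_i}\sum_j\pi_{ij}\|y_j-x_i\|\ \ge\ \|U_i(\alpha,\beta)\|,
\qquad
R=\sqrt{2\tau+\varepsilon/2}.
$$

**Lemma 1 (Bounded and smooth field).** *For any finite sets of atoms:*

*(a) $\|U(\alpha,\beta)\|_\alpha\le\|D(\alpha,\beta)\|_\alpha\le R$ for all probability vectors $\alpha,\beta$, including those with zero entries.*

*(b) $U$ is a $C^\infty$ function of $(\alpha,\beta)$ wherever all weights are positive.*

Both parts are read off from the optimality equation in Appendix B.1.

### 4.3 Velocity Error under Relaxed Marginals

Under (3), the three batches are described by their weight vectors $\theta=(\alpha,\beta,\alpha')$. These range over a product $\Theta$ of three simplices, and the population corresponds to $\theta_0=(a,b,a)$. Set

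$$
V_i(\theta)=U_i(\alpha,\beta)-U_i(\alpha,\alpha'),
\qquad
G(\theta)=\|V(\theta)-V(\theta_0)\|_\alpha^2,
\tag{4}
$$

where the target atoms in the self term are $(x_i)$. Let $\zeta_k$ be the triple of indicator vectors of $(X_k,Y_k,X'_k)$, minus $\theta_0$. The $\zeta_k$ are i.i.d., centered and bounded. Grouping equal samples gives the exact identity

$$
\mathcal E_\tau(B)=\mathbb E\,G(\theta_0+h_B),
\qquad
h_B=\frac1B\sum_{k=1}^B\zeta_k .
\tag{5}
$$

Lemma 1 makes $G$ bounded on $\Theta$ and smooth near $\theta_0$, which is enough to expand (5).

**Proposition 2 (Unbalanced error expansion).** *Assume (3), and let $J$ be the derivative of $V$ at $\theta_0$. There is $M<\infty$ such that, for every $B\ge1$,*

$$
\Bigl|\mathcal E_\tau(B)-\frac{A_\tau}{B}\Bigr|\le\frac{M}{B^2},
\qquad
A_\tau:=\mathbb E\|J\zeta_1\|_a^2 .
$$

The proof is in Appendix B.2. Since $A_\tau=\lim_B B\,\mathcal E_\tau(B)$, it is the coefficient of Jeon et al. Their closed formula for it is not needed here, but Appendix D checks the agreement directly.

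**Theorem 1 (Stability comparison; Jeon et al., 2026, Theorem 1).** *Assume (3). If $A_\tau<L_\infty^2$, then there is $B_0<\infty$ such that $\mathcal E_\tau(B)<\mathcal E_\infty(B)$ for all $B\ge B_0$.*

*Proof.* By Propositions 1 and 2, every $B>M/(L_\infty^2-A_\tau)$ satisfies

$$
B\,\mathcal E_\tau(B)\le A_\tau+M/B<L_\infty^2\le B\,\mathcal E_\infty(B).\qquad\square
$$

Table 1 lists the steps of the original proof that are replaced.

| Task | Jeon et al. (2026), Appendices C.1–C.2 | Appendix B below |
|---|---|---|
| Local behavior of the field | Sinkhorn scalings and their contraction, conditional operators, a resolvent, responses of masses and barycenters | The Hessian of (1) is positive definite |
| Small or zero counts | Extension to unobserved atoms, uniform scaling bounds, an exponential tail bound | $\log u\le u-1$ and Cauchy–Schwarz |
| Expected error | Moments of a vector remainder, a cross term, a change from population to empirical norm | One scalar Taylor expansion |
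| Resulting remainder | $O(B^{-3/2})$ | $O(B^{-2})$ |

*Table 1: The two proofs of the unbalanced expansion.*

### 4.4 Separated Modes

Jeon et al. verify $A_\tau<L_\infty^2$ when matched pairs of source and target modes move apart, with fixed atom masses and bounded distances within each pair. The constant $R$ does not depend on the atoms, which lets us drop the assumptions on matching and local distances.

**Proposition 3 (Error bound independent of geometry).** *Assume (3), and put $\kappa=1+2\tau/\varepsilon$. For every placement of the atoms and every $B\ge1$,*

$$
\mathcal E_\tau(B)\le\frac{K_\tau}{B},
\qquad
K_\tau:=\frac{300\,\kappa^2R^2}{m_0^2}.
$$

The proof is in Appendix C.

**Corollary 1 (Comparison at every batch size).** *Assume (3). Suppose $p$ has two modes with masses $\omega,1-\omega$ whose means are at distance $d_\mu$. Then $A_\tau\le K_\tau$, so $A_\tau=O(1)$ as $d_\mu\to\infty$ with $m_0$ fixed. If $\omega(1-\omega)d_\mu^2>K_\tau$, then $\mathcal E_\tau(B)<\mathcal E_\infty(B)$ for every $B\ge1$.*

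*Proof.* Propositions 2 and 3 give $A_\tau=\lim_B B\,\mathcal E_\tau(B)\le K_\tau$. The law of total variance gives $L_\infty^2\ge\operatorname{Tr}\operatorname{Cov}_p(Y)\ge\omega(1-\omega)d_\mu^2$. The last claim now follows from Propositions 1 and 3. $\square$

## 5 Conclusion

The unbalanced error expansion follows from two consequences of the primal optimality equation: the field is bounded in its own source norm, and it is smooth at positive weights. Together with the balanced lower bound, these give a short proof of the comparison theorem. The boundedness also leads to a separated-mode comparison that holds at every batch size.

**Limitations.** Like the original theorem, our results on $\mathcal E_\tau$ concern finite supports and exactly solved transport problems, and they say nothing about sample quality. The constant $K_\tau$ is not optimized. When local transport distances are small, the geometry-dependent bound on $A_\tau$ in Jeon et al. can be smaller.

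## AI Use Statement

This note, including its proofs, was written by an AI model. The proofs have not been checked by a proof assistant.

## A Finite-Batch Error of the Balanced Field

This section proves Proposition 1, following Jeon et al. (2026).

The marginal constraints give $\int T_{\mu,\nu}\,d\mu=\int y\,d\nu(y)$, and $T_{\mu,\nu}\in L^2(\mu)$ by Jensen's inequality. Applied to the two empirical plans, the identity yields

$$
\frac1B\sum_k\bigl(\widehat V_B(X_k)-V_{q,p}(X_k)\bigr)=\frac1B\sum_k Z_k,
\qquad
Z_k=Y_k-X'_k-V_{q,p}(X_k).
$$

Applied to the two population plans, it yields $\mathbb EZ_k=0$. The three terms of $Z_k$ are independent, so $\mathbb E\|Z_k\|^2=L_\infty^2$. Since the $Z_k$ are i.i.d., Jensen's inequality gives

$$
\mathcal E_\infty(B)\ge\mathbb E\Bigl\|\frac1B\sum_kZ_k\Bigr\|^2=\frac{L_\infty^2}{B}.\qquad\square
$$

## B Finite-Batch Error of the Unbalanced Field

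This section proves Lemma 1 and deduces Proposition 2.

### B.1 Consequences of the Optimality Equation

**Optimality.** A plan with $\Phi(\pi)<\infty$ vanishes on rows and columns of zero weight, so we may delete these and assume $\alpha,\beta>0$. Then $\Phi$ is continuous, coercive and strictly convex on $\{\pi\ge0\}$, and has a unique minimizer. Its entries are positive, because raising a zero entry to a small $u>0$ would change $\Phi$ by at most $\varepsilon u\log u+O(u)<0$. By convexity, the minimizer is therefore the unique positive solution of $\nabla\Phi(\pi)=0$, that is, of

$$
C_{ij}=\tau\log\frac1{s_it_j}+\varepsilon\log\frac{\alpha_i\beta_j}{\pi_{ij}},
\qquad
s_i:=\frac{\sum_j\pi_{ij}}{\alpha_i},\quad
t_j:=\frac{\sum_i\pi_{ij}}{\beta_j}.
\tag{6}
$$

**Boundedness.** Bound the first logarithm in (6) using $\log u\le u$ and the second using $\log u\le u-1$. Multiplying by $s_i\pi_{ij}$ and summing gives

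$$
\sum_{i,j}s_i\pi_{ij}C_{ij}
\le\tau\sum_{i,j}\frac{\pi_{ij}}{t_j}+\varepsilon\sum_{i,j}s_i(\alpha_i\beta_j-\pi_{ij})
=\tau+\varepsilon\sum_i\alpha_i(s_i-s_i^2)
\le\tau+\frac\varepsilon4 .
$$

Cauchy–Schwarz in row $i$ gives $\alpha_iD_i^2\le s_i\sum_j\pi_{ij}\|y_j-x_i\|^2=2\sum_js_i\pi_{ij}C_{ij}$. Summing over $i$ proves (a).

**Smoothness.** The gradient $\nabla\Phi$ is $C^\infty$ in positive $(\pi,\alpha,\beta)$. Its Jacobian in $\pi$ satisfies $\nabla^2\Phi\succeq\varepsilon\operatorname{diag}(1/\pi_{ij})\succ0$, since the first three terms of (1) are convex. By the implicit function theorem, the solution of (6) is $C^\infty$ in $(\alpha,\beta)$. By (2), so is $U$, which proves (b). $\square$

### B.2 Expansion of the Expected Error

**A Taylor bound valid for every batch.** Lemma 1(a) gives $\sqrt G\le2R+\max_i\|V_i(\theta_0)\|$ on all of $\Theta$. By Lemma 1(b), $G$ is $C^\infty$ near $\theta_0$. Substituting $V(\theta_0+h)-V(\theta_0)=Jh+O(\|h\|^2)$ and $\alpha=a+O(\|h\|)$ into (4) shows that $G(\theta_0+h)=\|Jh\|_a^2+O(\|h\|^3)$. Hence there are a homogeneous cubic polynomial $G_3$ and a constant $M'$ with

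$$
\bigl|G(\theta_0+h)-\|Jh\|_a^2-G_3(h)\bigr|\le M'\|h\|^4
\qquad\text{whenever }\theta_0+h\in\Theta .
\tag{7}
$$

In a small ball around $h=0$, this is Taylor's theorem. Outside that ball, the left side is bounded and $\|h\|$ is bounded below, so it suffices to enlarge $M'$.

**Taking expectations.** Put $h=h_B=B^{-1}\sum_k\zeta_k$ and expand the three polynomials in (7) multilinearly. A term has mean zero if some sample index occurs in it exactly once. This leaves $B$ terms in each of degrees two and three, and at most $3B^2$ uniformly bounded terms in degree four. Thus

$$
\mathbb E\|Jh_B\|_a^2=\frac{A_\tau}{B},
\qquad
\mathbb E\,G_3(h_B)=\frac{\mathbb E\,G_3(\zeta_1)}{B^2},
\qquad
\mathbb E\|h_B\|^4=O(B^{-2}).
$$

Together with (5) and (7), this proves Proposition 2 and completes the proof of Theorem 1. $\square$

## C An Error Bound Independent of Geometry

This section proves Proposition 3. Let $(\alpha,\beta,\alpha')=\theta_0+h\in\Theta$ and $\chi=\|h\|/m_0$. Every weight differs from its population value by a relative amount at most $\chi$, so $\|\cdot\|_\alpha\le\sqrt{1+\chi}\,\|\cdot\|_a$. We claim that

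$$
\|U(\alpha,\beta)-U(a,b)\|_\alpha\le5\kappa R\chi .
\tag{8}
$$

**Large perturbations.** If $2\kappa\chi>1$, Lemma 1(a) bounds the left side by $R+\sqrt{1+\chi}\,R\le(2+\chi)R\le5\kappa R\chi$.

**Small perturbations.** If $2\kappa\chi\le1$, then $\chi\le\frac12$, so all weights are positive and their logarithms change by at most $2\chi$. With $\rho=\tau/\varepsilon$, equation (6) and its row and column sums read

$$
\frac{\pi_{ij}}{\alpha_i}=\beta_je^{-C_{ij}/\varepsilon}(s_it_j)^{-\rho},
\qquad
s_i^{1+\rho}=\sum_j\beta_je^{-C_{ij}/\varepsilon}t_j^{-\rho},
\qquad
t_j^{1+\rho}=\sum_i\alpha_ie^{-C_{ij}/\varepsilon}s_i^{-\rho}.
\tag{9}
$$

Let $N$ be the largest absolute change in any $\log s_i$ or $\log t_j$ between $(a,b)$ and $(\alpha,\beta)$. The logarithm of each summand in (9), and hence of each sum, changes by at most $2\chi+\rho N$. So $(1+\rho)N\le2\chi+\rho N$, which gives $N\le2\chi$.

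By the first identity in (9), $\log(\pi_{ij}/\alpha_i)$ changes by at most $2\chi+2\rho N\le2\kappa\chi\le1$. The relative change in $\pi_{ij}/\alpha_i$ is therefore at most $e^{2\kappa\chi}-1\le4\kappa\chi$, and

$$
\|U_i(\alpha,\beta)-U_i(a,b)\|\le4\kappa\chi\,D_i(a,b).
$$

Since $\|D(a,b)\|_\alpha\le\sqrt{3/2}\,R$ and $4\sqrt{3/2}<5$, this proves (8).

**Taking expectations.** Applying (8) to the cross and self terms gives $G(\theta_0+h)\le100\kappa^2R^2\|h\|^2/m_0^2$ on $\Theta$. Finally, $\mathbb E\|h_B\|^2=(3-\|\theta_0\|^2)/B\le3/B$, and (5) gives $\mathcal E_\tau(B)\le K_\tau/B$. $\square$

## D Agreement with the Closed-Form Coefficient

This section is not used above. It confirms that $A_\tau$ equals the expression in Appendix C.2 of Jeon et al. (2026).

At the population cross plan, put $P_{ij}=\pi_{ij}/(a_is_i)$, $Q_{ji}=\pi_{ij}/(b_jt_j)$ and $\lambda=\tau/(\tau+\varepsilon)$. Let a dot denote the derivative in a direction with relative weight changes $\xi_i=\dot\alpha_i/a_i$ and $\eta_j=\dot\beta_j/b_j$. Set $v=\xi-\rho\dot s/s$ and $w=\eta-\rho\dot t/t$, entrywise.

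Differentiating the two sums in (9) gives $v=\xi-\lambda Pw$ and $w=\eta-\lambda Qv$. As $QP$ is stochastic and $\lambda<1$, we can solve for $w$, and the first identity in (9) then gives $\dot U$:

$$
w=(I-\lambda^2QP)^{-1}(\eta-\lambda Q\xi),
\qquad
\dot U_i=s_i\sum_jP_{ij}\bigl(w_j-\lambda(Pw)_i\bigr)(y_j-x_i).
$$

This is the response denoted $Hw$ by Jeon et al. The same calculation applies to the self plan, so their vector $L_\tau=H_cw_c-H_sw_s$ equals $J(\sqrt B\,h_B)$. Their coefficient is therefore $\mathbb E\|L_\tau\|_a^2=B\,\mathbb E\|Jh_B\|_a^2=A_\tau$.
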